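# Pathwise Coordinate Optimization in Less Than One Pass: Algorithm and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathwise coordinate optimization computes sparse regression estimators along a decreasing sequence of regularization parameters. Zhao, Liu and Zhang (2018) proved that it converges linearly to a unique sparse local optimum. Their algorithm scans the whole $n\times d$ design matrix at least once per parameter. We show that not even one scan is necessary. Under weaker conditions on the design, we reach the same local optima with a randomized algorithm that chooses its active sets by sequential tests. Suppose that the sparse condition number and the concavity parameter are bounded, and that the path ends at the usual regularization level. With probability $1-\vartheta$, the entire MCP path is then computed in $O(nd\log(s^*/\vartheta)/\log d)$ expected operations, where $s^*$ is the sparsity, plus the cost of coordinate minimization on $O(s^*)$ columns. Only the latter cost depends on the precision and on the length of the path. The same bound holds for the Lasso estimator. We also prove that every algorithm must read this order of entries in the worst case.

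## 1. Introduction

Sparse regression is often applied to data with far more variables than samples. Consider the model $y=X\theta^*+\varepsilon$, where $X\in\mathbb R^{n\times d}$ has columns $X_{*j}$ of Euclidean norm $\sqrt n$ and $\theta^*$ has at most $s^*\ge1$ nonzero entries. A standard estimator minimizes

$$
\mathcal F_\lambda(\theta)=\mathcal L(\theta)+\sum_{j=1}^d r_\lambda(\theta_j),\qquad
\mathcal L(\theta)=\frac{\|y-X\theta\|_2^2}{2n},\qquad
r_\lambda(t)=\int_0^{|t|}\Big(\lambda-\frac x\gamma\Big)_+dx .
$$

For $1<\gamma<\infty$ the regularizer is MCP (Zhang, 2010). For $\gamma=\infty$ it is the Lasso.

Pathwise coordinate optimization (Friedman et al., 2007; Mazumder et al., 2011) uses three nested loops. The outer loop decreases $\lambda$ through $N$ values, the middle loop updates an active set, and the inner loop minimizes over the active coordinates. Zhao, Liu and Zhang (2018), henceforth ZLZ, analyzed a version called PICASSO. Their main theorem (Theorem 3.12) assumes sparse eigenvalue bounds at a sparsity level of order $\kappa^2s^*$, where $\kappa$ is the sparse condition number. It proves linear convergence to a unique sparse local optimum for each $\lambda$. For bounded $\kappa$ and precision $\delta$, each stage takes $O(s^*\log(s^*/\delta))$ active set updates. Each update computes a full gradient, which costs order $nd$ operations.

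Proximal gradient homotopy methods have better bounds on the number of gradients (Xiao and Zhang, 2013; Wang et al., 2014; Lin and Xiao, 2015), but they too need at least one per stage. Plain subsampling of rows does not help. At the final parameter $\lambda_N\asymp\sigma\sqrt{\log d/n}$, where $\sigma$ is the noise level, estimating all $d$ gradient entries to within $\lambda_N$ takes order $n$ rows.

We propose an algorithm, SEURAT (SEqUential RAndomized Testing), that avoids this cost. It rests on three observations.

1. Only the few nearly active coordinates need protection against being missed. The others can be discarded by a sequential test with constant error probability, as in adaptive sensing (Malloy and Nowak, 2014). This replaces $\log d$ by $\log s^*$.
2. The middle loop still converges linearly when each useful coordinate is found only with constant probability.
3. For MCP with bounded $\gamma$, a coefficient $\theta_j^*$ makes the tests expensive only while $\lambda$ is comparable to $|\theta^*_j|$. The testing cost therefore does not grow with $N$.

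The table lists the costs that grow with $d$, for bounded $\kappa$ and $\gamma$, $s^*\ge2$, and constant failure probability.

| Method | Order of the cost |
|---|---|
| PICASSO (ZLZ) | $nd\cdot Ns^*\log(s^*/\delta)$ |
| Proximal gradient path (Wang et al., 2014) | $nd\cdot\{N\log s^*+\log(1/\delta)\}$ |
| SEURAT (Corollary 3.10) | $nd\cdot\log s^*/\log d$ |
| Lower bound for every algorithm (Theorem 3.11) | $nd\cdot\log s^*/\log d$ |

Our guarantee holds for deterministic designs, with no condition on individual entries and no incoherence condition. It needs sparse eigenvalue bounds only at a level of order $\kappa s^*$.

Section 2 describes the algorithm and Section 3 states the theory. Section 4 treats the Lasso, and Section 5 discusses related work. The theorems are proved in Section 6 and the lemmas in the Appendix.

**Notations.** For $u\in\mathbb R^n$ let $\|u\|_n=\|u\|_2/\sqrt n$, so that $|X_{*j}^\top u|/n\le\|u\|_n$. Let $\mathcal S=\operatorname{supp}(\theta^*)$, with complement $\overline{\mathcal S}$, and let $\alpha=1/\gamma$. Write $r_\lambda(t)=\lambda|t|+h_\lambda(t)$, where $h_\lambda'(t)=-\operatorname{sign}(t)\min\{\alpha|t|,\lambda\}$, and set $\widetilde{\mathcal L}_\lambda(\theta)=\mathcal L(\theta)+\sum_jh_\lambda(\theta_j)$. The KKT residual $e^\lambda(\theta)$ is the element of least Euclidean norm in $\nabla\widetilde{\mathcal L}_\lambda(\theta)+\lambda\,\partial\|\theta\|_1$. We write $\mathbb E[Z;\mathcal E]=\mathbb E[Z\mathbb 1_{\mathcal E}]$. The letter $C$ denotes absolute constants that may change from line to line. An arithmetic operation, a uniform random draw, and a read of one entry of $X$ each count as one operation.

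## 2. Pathwise Optimization with Sequential Randomized Testing

We describe the three loops from the inside out. They use a precision parameter $\tau$ and a repetition parameter $R$.

### 2.1. Inner Loop: Minimizes over an Active Set

The inner loop uses exact coordinate minimization. This has a closed form, and it costs $O(n)$ when the residual $y-X\theta$ is maintained.

> **Algorithm 1:** $\mathsf{Inner}(\lambda,\theta,\mathcal A)$, where $\operatorname{supp}(\theta)\subseteq\mathcal A$.
>
> While $\|e^\lambda_{\mathcal A}(\theta)\|_2>\tau\lambda$, run the following epoch:
> 1. Repeat $|\mathcal A|$ times: minimize $\mathcal F_\lambda$ over a uniformly random coordinate of $\mathcal A$.
> 2. Minimize $\mathcal F_\lambda$ once over each coordinate of $\mathcal A$, in order.
>
> Return $\theta$.

### 2.2. Middle Loop: Updates Active Sets by Sequential Tests

**(I) The screening test.** For $u\in\mathbb R^n$ let

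$$\mathcal V(u)=\{j:|X_{*j}^\top u|/n\ge7\lambda/16\}.$$

The next procedure returns a random subset of $\mathcal V(u)$.

> **Algorithm 2:** $\mathsf{Screen}(\lambda,u)$.
> 1. If $\|u\|_n^2<\lambda^2/8$, return $\emptyset$. Otherwise set $\mathcal J=\{1,\dots,d\}$ and $k=\lceil2^{13}\|u\|_n^2/\lambda^2\rceil$.
> 2. While $k<n$:
>    - draw fresh independent rows $i_1,\dots,i_k$ with $\mathbb P(i_t=i)=u_i^2/\|u\|_2^2$;
>    - for $j\in\mathcal J$, compute $Z_j=\frac{\|u\|_n^2}{k}\sum_{t=1}^kX_{i_tj}/u_{i_t}$;
>    - delete from $\mathcal J$ every $j$ with $|Z_j|<13\lambda/32$, and double $k$.
> 3. Compute $X_{*j}^\top u$ exactly for $j\in\mathcal J$, and return $\mathcal J\cap\mathcal V(u)$.

**(II) Preselection and active set updating.** We screen the residual $R$ times at the start, which gives a randomized form of the strong rule of Tibshirani et al. (2012). After that we screen only the change in the residual. To keep the active set small, we prune it to the nearly active coordinates

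$$
\mathcal C_\lambda(\theta)=\{j:|\psi_j(\theta)|\ge7\lambda/8\},\qquad\text{where }\ \psi(\theta)=\nabla\mathcal L(\theta)-\alpha\theta .
$$

> **Algorithm 3:** $\mathsf{Middle}(\lambda,\theta^{[0]})$.
> 1. Let $\mathcal A_0$ be the union of $\operatorname{supp}(\theta^{[0]})$ and the outputs of $R$ independent calls of $\mathsf{Screen}(\lambda,y-X\theta^{[0]})$.
> 2. For $m=0,1,2,\dots$:
>    - $\mathcal N_m=\mathsf{Screen}(\lambda,X(\theta^{[m]}-\theta^{[0]}))$;
>    - $\mathcal A_{m+1}=\mathcal A_0\cup\big((\mathcal A_m\cup\mathcal N_m)\cap\mathcal C_\lambda(\theta^{[m]})\big)$;
>    - $\theta^{[m+1]}=\mathsf{Inner}(\lambda,\theta^{[m]},\mathcal A_{m+1})$.
>
> An iteration is *idle* if its inner loop runs no epoch. Return the current iterate after $R$ consecutive idle iterations.

Membership in $\mathcal C_\lambda(\theta^{[m]})$ is evaluated only for coordinates in $\mathcal A_m\cup\mathcal N_m$.

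### 2.3. Outer Loop: Decreases the Regularization Parameter

Let $\lambda_K=\lambda_N\eta^{K-N}$ for $K=0,\dots,N$. Computing the usual starting value $\|\nabla\mathcal L(0)\|_\infty$ would take a full pass over $X$. We therefore extend the grid upward until $\lambda_0\ge\|y\|_n$, with $N\ge1$. This ensures $e^{\lambda_0}(0)=0$. SEURAT sets $\widehat\theta^{\{0\}}=0$ and

$$\widehat\theta^{\{K\}}=\mathsf{Middle}(\lambda_K,\widehat\theta^{\{K-1\}}),\qquad K=1,\dots,N .$$

## 3. Computational and Statistical Theory

### 3.1. Computational Theory

In this subsection $X$ and $y$ are fixed, and probabilities refer to the random choices of the algorithm. We make three assumptions.

**Assumption 3.1.** $\lambda_N>0$, $\lambda_N\ge4\|\nabla\mathcal L(\theta^*)\|_\infty$, and $\eta\in[0.9,1)$.

Let $\rho_+(s)$ and $\rho_-(s)$ be the maximum and minimum of $\|Xv\|_n^2$ over unit vectors with $\|v\|_0\le s$.

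**Assumption 3.2.** There are an integer $\widetilde s$ and a number $\mu$ such that, with $\bar s=s^*+2\widetilde s$, $\rho=\rho_+(\bar s)$ and $\kappa=\rho/\mu$,

$$0<\mu\le\rho_-(\bar s)-\alpha\qquad\text{and}\qquad\widetilde s\ge250\,\kappa s^* .$$

Both assumptions follow from those of ZLZ, who require $\eta\ge0.96$ and $\widetilde s\ge(484\kappa^2+100\kappa)s^*$ with $\mu=\rho_-(\bar s)-\alpha$. Define

$$
p=\kappa s^*,\qquad\omega=1+\frac\alpha\mu,\qquad
\Lambda=\min\Big\{N,\ \frac{3+\log(1+\gamma\mu)}{1-\eta}\Big\},\qquad
M=\kappa\log(2p)+R .
$$

Column normalization gives $\mu+\alpha\le1\le\rho$. Hence $1\le\omega\le1/\mu\le\kappa\le p$.

**Assumption 3.3.** For a given $\vartheta\in(0,1)$ and a sufficiently large absolute constant $C_1$,

$$0<\tau\le(100\kappa\sqrt N)^{-1}\qquad\text{and}\qquad R\ge C_1\log(2p\Lambda/\vartheta).$$

This assumption concerns only the tuning parameters. The next lemma identifies the target of the algorithm, which is the sparse local optimum studied by ZLZ.

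**Lemma 3.4.** Under Assumptions 3.1 and 3.2, for each $\lambda\ge\lambda_N$ there is exactly one $\overline\theta^\lambda$ with $e^\lambda(\overline\theta^\lambda)=0$ and $\|\overline\theta^\lambda_{\overline{\mathcal S}}\|_0\le\widetilde s$. It satisfies $\operatorname{supp}(\overline\theta^\lambda)\subseteq\mathcal C_\lambda(\overline\theta^\lambda)$ and $|\mathcal C_\lambda(\overline\theta^\lambda)\setminus\mathcal S|\le33p$.

We now analyze the loops in turn.

**Theorem 3.5 [Inner Loop].** Suppose Assumption 3.2 holds and $|\mathcal A|\le\bar s$. Let $G$ be the initial objective value minus the minimum of $\mathcal F_\lambda$ over vectors supported in $\mathcal A$. The expected number of epochs of Algorithm 1 is at most

$$\frac C\mu\log\Big(2+\frac{\kappa|\mathcal A|G}{\tau^2\lambda^2}\Big).$$

The cost of the middle loop depends on the quality of its starting point. Set $H=X^\top X/n-\alpha I$ and $Q(v)=v^\top Hv$.

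**Definition 3.6.** A vector $\theta$ is *admissible* if $\|\theta_{\overline{\mathcal S}}\|_0\le1.6\,\widetilde s$. It is a *$\tau$-solution* for $\lambda$ if $\|\theta_{\overline{\mathcal S}}\|_0\le33p$ and $\|e^\lambda(\theta)\|_2\le\tau\lambda$. For $0<U\le\frac54\lambda^2s^*/\mu$, a vector $\theta^{[0]}$ is *$U$-proper* for $\lambda$ if:

- $\|\theta^{[0]}_{\overline{\mathcal S}}\|_0\le33p$ and $Q(\theta^{[0]}-\theta^*)\le4U$;
- every admissible $\theta$ with $\mathcal F_\lambda(\theta)\le\mathcal F_\lambda(\theta^{[0]})$ satisfies $Q(\theta-\theta^*)\le3.2^2U$ and $\mathcal F_\lambda(\theta^{[0]})-\mathcal F_\lambda(\theta)\le2U$.

**Theorem 3.7 [Middle Loop].** Suppose Assumptions 3.1–3.3 hold and $\theta^{[0]}$ is $U$-proper for some $\lambda\ge\lambda_N$. Then every active set of Algorithm 3 has at most $387p$ elements. Given the past, each inner loop takes at most $Cp\mu^{-1}\log(p/\tau)$ coordinate minimizations in expectation. Moreover, there is an event $\mathcal E$ with

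$$\mathbb P(\mathcal E^c)\le Cp^3\,4^{-R}\,\omega U/\lambda^2$$

on which the output is a $\tau$-solution for $\lambda$. The number $\mathsf M$ of iterations and the number $\mathsf T$ of operations satisfy

$$
\mathbb E[\mathsf M;\mathcal E]\le CM,\qquad
\mathbb E[\mathsf T;\mathcal E]\le C\Big(d\,\frac{R\|\varepsilon\|_n^2+M\omega U}{\lambda^2}+\frac{nMp}{\mu}\log\frac p\tau\Big).
$$

Taking $U$ of order $\lambda^2s^*/\mu$ at every stage would cost a factor $N$. The warm start is better than that. Let $g(x)=\min\{x,1\}\mathbb 1_{\{x<1+\gamma\mu\}}$, and define the effective sparsity of stage $K$ as

$$
s_K=\max\Big\{\sum_{j\in\mathcal S}g\Big(\frac{\mu|\theta_j^*|}{\lambda_{K-1}}\Big),\ \ \frac{s^*\lambda_N^2}{\lambda_{K-1}^2},\ \ \frac1N\Big\}\le s^* .
$$

**Lemma 3.8 [Outer Loop].** Under Assumptions 3.1–3.3, every $\tau$-solution for $\lambda_{K-1}$ is $U_K$-proper for $\lambda_K$, where $U_K=\lambda_{K-1}^2s_K/\mu$. Moreover, $\sum_{K=1}^Ns_K\le\Lambda s^*$.

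These results combine into the guarantee for the whole path.

**Theorem 3.9 [Main Theorem].** Suppose Assumptions 3.1–3.3 hold. There is an event $\mathcal E$ of probability at least $1-\vartheta$ on which every $\widehat\theta^{\{K\}}$ is a $\tau$-solution for $\lambda_K$. For $K=1,\dots,N$:

(I) If stage $K$ starts from a $\tau$-solution for $\lambda_{K-1}$, each of its inner loops takes at most $C\kappa s^*\mu^{-1}\log(\kappa s^*/\tau)$ coordinate minimizations in expectation.

(II) The number $\mathsf M_K$ of active set updates in stage $K$ satisfies

$$\mathbb E[\mathsf M_K;\mathcal E]\le C\{\kappa\log(2\kappa s^*)+R\}.$$

(III) On $\mathcal E$, we have $\|\widehat\theta^{\{K\}}-\overline\theta^{\lambda_K}\|_2\le\tau\lambda_K/\mu$ and

$$
\mathcal F_{\lambda_K}(\widehat\theta^{\{K\}})-\mathcal F_{\lambda_K}(\overline\theta^{\lambda_K})\le\frac{\tau^2\lambda_K^2}{2\mu},\qquad
\mathcal F_{\lambda_N}(\widehat\theta^{\{K\}})-\mathcal F_{\lambda_N}(\overline\theta^{\lambda_N})\le\frac{2\lambda_K^2s^*}{\mu}.
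$$

(IV) The total number $\mathsf T$ of operations for the entire path satisfies

$$
\mathbb E[\mathsf T;\mathcal E]\le C\bigg(\frac{dR\,\|\varepsilon\|_n^2}{(1-\eta)\lambda_N^2}+\frac{dM\omega\Lambda s^*}{\mu}+\frac{nNM\kappa s^*}{\mu}\log\frac{\kappa s^*}\tau\bigg).\tag{3.1}
$$

Parts (I)–(III) correspond to the three parts of the main theorem of ZLZ. Their inner loop bound is quadratic in $s^*$, while ours is linear up to the logarithm. Their number of active set updates is linear in $s^*$ and grows with the precision. Ours is logarithmic in $s^*$ and does not depend on the precision.

Part (IV) is the principal gain. For fixed $\gamma<\infty$ and $\eta$, the two terms of (3.1) that contain $d$ are bounded independently of $N$ and $\tau$.

### 3.2. Statistical Theory and Optimality

We next specialize to Gaussian noise and the regularization level used by ZLZ.

**Corollary 3.10.** Let $\varepsilon\sim N(0,\sigma^2I_n)$, $\lambda_N=8\sigma\sqrt{\log d/n}$ and $n\ge s^*\log d$. Fix $\gamma<\infty$ and $\eta\in[0.9,1)$. Suppose Assumption 3.2 holds with $\kappa=O(1)$, and Assumption 3.3 holds with $\vartheta\le1/2$ and the smallest allowed $R$. With probability at least $1-2/d-e^{-n/2}$ over $\varepsilon$, Theorem 3.9 applies and

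$$
\mathbb E[\mathsf T;\mathcal E]=O\bigg(\Big\{\frac{nd}{\log d}+nNs^*\log\frac{s^*}\tau\Big\}\log\frac{s^*}\vartheta\bigg).
$$

If also $\tau\le1/\sqrt{\log d}$, then

$$\|\widehat\theta^{\{N\}}-\theta^*\|_2=O_P\big(\sigma\sqrt{s^*/n}+\sigma\sqrt{s_2^*\log d/n}\big)\quad\text{on }\mathcal E,$$

where $s_2^*=|\{j:0<|\theta_j^*|<\gamma\lambda_N\}|$.

The first term of the cost dominates once $d/\log d\ge Ns^*\log(s^*/\tau)$. For $\vartheta\ge1/d$, the entire path then costs $O(nd)$. If $s^*/\vartheta=d^{o(1)}$, the algorithm reads a vanishing fraction of $X$. The estimation rate is that of ZLZ.

The next theorem shows that this cost cannot be reduced, even for one value of $\lambda$ and at low precision. Let $\mathcal I$ be the class of inputs $(X,y)$ such that:

- $X\in\{-1,1\}^{n\times d}$ and $3/4\le\rho_-(7001s^*)\le\rho_+(7001s^*)\le5/4$;
- $\|y\|_n\le\sigma$, and $y=X\theta^*+\varepsilon$ for some $\theta^*,\varepsilon$ with $\|\theta^*\|_0\le s^*$, $\|X^\top\varepsilon\|_\infty/n\le\lambda/4$ and $\|\varepsilon\|_n\le\sigma$.

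Call $\widehat\theta$ *acceptable* if $\|\widehat\theta\|_0\le7001s^*$ and $\|\nabla\mathcal L(\widehat\theta)\|_\infty\le2\lambda$. For $\gamma\ge4$, every input in $\mathcal I$ meets the design condition of ZLZ with $\widetilde s=3500s^*$ and $\kappa\le5/2$. Every vector with at most $7001s^*$ nonzero entries and $\|e^\lambda(\widehat\theta)\|_\infty\le\lambda$ is acceptable.

**Theorem 3.11 (Lower Bound).** There are absolute constants $c_2,C_2>0$ with the following property. Let $d\ge C_2s^*$, $7/d\le\vartheta\le1/10$, and

$$64\sigma^2\log d/n\le\lambda^2\le c_2\sigma^2/s^* .$$

Consider a randomized algorithm that knows $y$, adaptively reads at most $B$ entries of $X$, and then either outputs a vector or gives up. Suppose that on every input in $\mathcal I$ it outputs an acceptable vector with probability at least $3/4$, and an unacceptable one with probability at most $\vartheta$. Then

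$$B\ge\frac{d\sigma^2}{768\lambda^2}\log\frac{s^*}\vartheta-7001\,ns^* .$$

By Markov's inequality, SEURAT becomes such an algorithm if it gives up after seven times the bound (3.1). For fixed $\gamma\in[4,\infty)$ and $\eta$, the first two terms of (3.1) are $O(d\sigma^2\lambda^{-2}\log(s^*/\vartheta))$ on $\mathcal I$. The two bounds therefore match throughout this range of $\lambda$, up to constants and additive terms that do not contain $d$. At $\lambda=8\sigma\sqrt{\log d/n}$, both are of order $nd\log(s^*/\vartheta)/\log d$.

## 4. Extension to the Lasso

Theorem 3.9 covers the Lasso path, but with $\Lambda=N$, because the Lasso remains biased on large coefficients. If only the estimator at $\lambda_N$ is wanted, a nonconvex warm start removes this factor.

**Theorem 4.1.** Suppose Assumptions 3.1–3.3 hold for a finite $\gamma$ with $\gamma\mu\ge9$. Run SEURAT, and then run $\mathsf{Middle}(\lambda_N,\widehat\theta^{\{N\}})$ once more with $\gamma=\infty$. On an event of probability at least $1-2\vartheta$, the output is within Euclidean distance $\tau\lambda_N/\mu$ of a global minimizer of the Lasso objective at $\lambda_N$. The bound (3.1) holds for this event, with $\Lambda$ computed from the finite $\gamma$.

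Theorem 3.11 applies to the Lasso too, so this cost is optimal in the same sense.

## 5. Discussions and Future Work

**Path-following methods.** The three-loop structure and the target $\overline\theta^\lambda$ come from ZLZ and Wang et al. (2014). Bounds on the support size that are linear in $\kappa$ appear in Zhang and Huang (2008) and Zhang (2010) for exact solutions, and in Xiao and Zhang (2013) for Lasso iterates. Lemma 6.2 is a variant of their counting argument. Lemma 6.1 is the standard progress estimate for randomized coordinate descent (Richtárik and Takáč, 2014). Johnson and Guestrin (2017) also use a reference residual to skip coordinates. Grouping coefficients by magnitude to account for work is familiar from Needell and Tropp (2009).

**Sampling methods.** The estimator $Z_j$ is the $\ell_2$-sampling estimator of Clarkson et al. (2012). The replacement of $\log d$ by $\log s^*$ through sequential testing is due to Malloy and Nowak (2014), in a model where the coordinates of a signal are observed directly. Our lower bound compares neighboring support sizes, following Castro (2014).

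In regression, Saad et al. (2020) use sequential elimination inside matching pursuit. They assume bounded covariates and an irrepresentable condition, and their confidence intervals take a union bound over all $d$ variables. Ouyang et al. (2025) use elimination for marginal screening. Doriguello et al. (2023) give a sampling version of LARS under an incoherence condition, with cost polynomial in the inverse precision. Building on Chen and de Wolf (2023), they also prove a classical lower bound for the Lasso that reaches order $nd/\log^2d$. To our knowledge, no earlier method computes the Lasso or MCP solution at $\lambda\asymp\sigma\sqrt{\log d/n}$ to high precision in $o(nd)$ operations.

**Limitations.** SEURAT does not certify its output, and its constants are large, so the gain is asymptotic. Like ZLZ, we take the columns to be normalized in advance. The lower bound is a worst case over inputs satisfying the deterministic assumptions, not an average over Gaussian noise. We do not know the optimal dependence on $\kappa$, or whether the factor $\Lambda=N$ is needed for the full Lasso path. General loss functions are left for future work.

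## 6. Proof of Main Results

We first collect elementary facts. By Assumption 3.2,

$$\mu\|v\|_2^2\le Q(v)\le\|Xv\|_n^2\le\omega Q(v)\qquad\text{if }\|v\|_0\le\bar s.\tag{6.1}$$

The function $h_\lambda$ is concave and $h_\lambda(t)+\alpha t^2/2$ is convex. Hence, for all $\theta$ and $v$,

$$\tfrac12Q(v)\le\widetilde{\mathcal L}_\lambda(\theta+v)-\widetilde{\mathcal L}_\lambda(\theta)-v^\top\nabla\widetilde{\mathcal L}_\lambda(\theta)\le\tfrac12\|Xv\|_n^2 .\tag{6.2}$$

Convexity of the $\ell_1$ norm then gives

$$\mathcal F_\lambda(\theta+v)\ge\mathcal F_\lambda(\theta)+v^\top e^\lambda(\theta)+\tfrac12Q(v).\tag{6.3}$$

Suppose $\theta'-\theta$ is supported in a set $\mathcal B$ with $|\mathcal B|\le\bar s$. Using (6.3) once with (6.1), and then once in each direction, we obtain

$$
\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta')\le\frac{\|e^\lambda_{\mathcal B}(\theta)\|_2^2}{2\mu},\qquad
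Q(\theta-\theta')\le\big(\|e^\lambda(\theta)\|_2+\|e^\lambda(\theta')\|_2\big)\|\theta-\theta'\|_2 .\tag{6.4}
$$

If $\theta_j\ne0$, then $\psi_j(\theta)=e_j^\lambda(\theta)-\operatorname{sign}(\theta_j)\max\{\lambda,\alpha|\theta_j|\}$. Thus

$$
|\psi_j(\theta)|\ge\lambda-|e^\lambda_j(\theta)|\ \text{ if }\theta_j\ne0,\qquad
|e_j^\lambda(\theta)|=(|\psi_j(\theta)|-\lambda)_+\ \text{ if }\theta_j=0.\tag{6.5}
$$

We also have $\psi(\theta)-\psi(\theta')=H(\theta-\theta')$. For $\lambda\ge\lambda_N$, Assumption 3.1 gives

$$
\|\psi_{\overline{\mathcal S}}(\theta^*)\|_\infty\le\lambda/4,\qquad e^\lambda_{\overline{\mathcal S}}(\theta^*)=0,\qquad\|e^\lambda(\theta^*)\|_2\le\tfrac54\lambda\sqrt{s^*}.\tag{6.6}
$$

Finally, let $Z$ be a nonnegative integer random variable and $0<a\le1$. Summing the tail shows that

$$\mathbb P(Z>t)\le Ae^{-at}\ \text{ for all integers }t\ge1\quad\Longrightarrow\quad\mathbb EZ\le Ca^{-1}\log(2+A).\tag{6.7}$$

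### 6.1. Proof of Theorem 3.5

For $\ell\ge1$, define the predicted decrease along coordinate $j$ as

$$
\phi_j^\ell(\theta)=-\min_{t}\Big\{t\,\nabla_j\widetilde{\mathcal L}_\lambda(\theta)+\frac\ell2t^2+\lambda|\theta_j+t|-\lambda|\theta_j|\Big\}\ge0 .
$$

It vanishes when $e_j^\lambda(\theta)=0$.

**Lemma 6.1.** Let $|\mathcal B|\le\bar s$.

(i) If $\theta'-\theta$ is supported in $\mathcal B$, then $\sum_{j\in\mathcal B}\phi_j^\ell(\theta)\ge(\mu/\ell)\{\mathcal F_\lambda(\theta)-\mathcal F_\lambda(\theta')\}$.

(ii) If $\ell\ge\rho_+(|\mathcal B|)$, then minimizing over the coordinates in $\mathcal B$ decreases $\mathcal F_\lambda(\theta)$ by at least $\sum_{j\in\mathcal B}\phi_j^\ell(\theta)$.

Let the epochs continue forever, and measure gaps from the minimizer $\theta^{\mathcal A}$ over vectors supported in $\mathcal A$. Since $\rho_+(1)=1$, Lemma 6.1 with $\ell=1$ shows that a random step multiplies the expected gap by at most $1-\mu/|\mathcal A|$. No step increases the gap. So the gap $G_t$ after the random steps of epoch $t$ satisfies $\mathbb EG_t\le e^{-\mu t}G$.

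Let $\theta^+$ be the iterate at the end of epoch $t$. Let $w$ be the iterate just after coordinate $j$ is updated in the ordered sweep of that epoch. Then $e_j^\lambda(w)=0$ and $w_j=\theta_j^+$, so

$$|e^\lambda_j(\theta^+)|\le|X_{*j}^\top X(\theta^+-w)|/n\le\|X(\theta^+-w)\|_n .$$

By (6.3), both $Q(w-\theta^{\mathcal A})$ and $Q(\theta^+-\theta^{\mathcal A})$ are at most $2G_t$. By (6.1), $\|e^\lambda_{\mathcal A}(\theta^+)\|_2^2\le8\omega|\mathcal A|G_t$. Markov's inequality bounds the probability of running more than $t$ epochs by $8\kappa|\mathcal A|Ge^{-\mu t}/(\tau\lambda)^2$. Now apply (6.7). ∎

### 6.2. Proof of Theorem 3.7

We need two lemmas. The first limits the number of large coordinates, and the second describes the test.

**Lemma 6.2.** Let $t>0$. If $\|v_{\overline{\mathcal S}}\|_0\le a$, $\rho Q(v)\le bt^2$, $b\ge0$ and $a+b+1\le2\widetilde s$, then at most $b$ indices $j$ satisfy $|(Hv)_j|\ge t$. In particular, if $\lambda\ge\lambda_N$, $\theta$ is admissible and $Q(\theta-\theta^*)\le12.8\lambda^2s^*/\mu$, then $|\mathcal C_\lambda(\theta)\setminus\mathcal S|\le33p$.

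**Lemma 6.3.** $\mathsf{Screen}(\lambda,u)$ returns each fixed $j\in\mathcal V(u)$ with probability at least $3/4$. Its expected cost is at most

$$C\{d\|u\|_n^2/\lambda^2+n(1+b(u))\},\qquad\text{where }\ b(u)=|\{j:|X_{*j}^\top u|/n\ge3\lambda/8\}| .$$

For the analysis, let the loop of Algorithm 3 continue forever. We drop $\lambda$ from $\mathcal F_\lambda$, $\mathcal C_\lambda$, $e^\lambda$ and $\overline\theta^\lambda$. Write $z=y-X\theta^{[0]}$ and $u_m=X(\theta^{[m]}-\theta^{[0]})$. We use repeatedly that $\rho U\le\frac54p\lambda^2$ and $2\widetilde s\ge500p$.

**[Solution Sparsity]** The bounds in this step hold for every outcome of the tests.

Suppose $j\notin\mathcal S\cup\operatorname{supp}(\theta^{[0]})$ and $|X_{*j}^\top z|/n\ge3\lambda/8$. Then $|(H(\theta^{[0]}-\theta^*))_j|\ge\lambda/8$ by (6.6). Since $\rho Q(\theta^{[0]}-\theta^*)\le5p\lambda^2$, Lemma 6.2 allows at most $320p$ such indices. Therefore

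$$b(z)\le354p,\qquad|\mathcal A_0\setminus\mathcal S|\le353p.$$

We show by induction that $\theta^{[m]}$ is admissible, that $\mathcal F(\theta^{[m]})\le\mathcal F(\theta^{[0]})$, and that $\operatorname{supp}(\theta^{[m]})\subseteq\mathcal A_m\cap\mathcal A_{m+1}$. This is clear for $m=0$. If it holds for $m$, then properness and Lemma 6.2 give

$$|\mathcal C(\theta^{[m]})\setminus\mathcal S|\le33p.\tag{6.8}$$

Hence $|\mathcal A_{m+1}\setminus\mathcal S|\le386p\le1.6\,\widetilde s$, and the inner loop returns an admissible vector without increasing $\mathcal F$. Its stopping rule and (6.5) give

$$\operatorname{supp}(\theta^{[m+1]})\subseteq\mathcal A_{m+1}\cap\mathcal C(\theta^{[m+1]})\subseteq\mathcal A_{m+2}.$$

This completes the induction, and it shows that $\|\theta^{[m]}_{\overline{\mathcal S}}\|_0\le33p$ for all $m$. Each inner loop starts with gap at most $2U\le\frac52p\lambda^2$. Theorem 3.5 now gives the stated bound for the inner loops.

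By the triangle inequality for $\sqrt Q$ on the union of the supports, $Q(\theta^{[m]}-\theta^{[0]})\le5.2^2U$. Thus

$$\|X(\theta^{[0]}-\theta^*)\|_n\le2\sqrt{\omega U},\qquad\|u_m\|_n\le5.2\sqrt{\omega U}.\tag{6.9}$$

Outside the supports of $\theta^{[m]}$ and $\theta^{[0]}$, we have $X_{*j}^\top u_m/n=(H(\theta^{[m]}-\theta^{[0]}))_j$. Lemma 6.2 with $a=66p$, $b=241p$ and $t=3\lambda/8$ yields $b(u_m)\le308p$.

**[Coordinate Discovery]** Let $\mathcal E_0=\{\mathcal V(z)\subseteq\mathcal A_0\}$. By Lemma 6.3, $\mathbb P(\mathcal E_0^c)\le354p\,4^{-R}$. Condition on $\mathcal E_0$. Then the following holds.

> (D) Given the past before iteration $m$, each $j\in\mathcal C(\theta^{[m]})$ belongs to $\mathcal A_{m+1}$ with probability at least $3/4$. It does so surely if $j\in\mathcal A_m$.

Indeed, let $j\in\mathcal C(\theta^{[m]})\setminus\mathcal A_m$. Then $\theta_j^{[m]}=0$, so $|\nabla_j\mathcal L(\theta^{[m]})|\ge7\lambda/8$. Also $j\notin\mathcal A_0$, so $|\nabla_j\mathcal L(\theta^{[0]})|<7\lambda/16$. Hence $j\in\mathcal V(u_m)$, and Lemma 6.3 applies.

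**[Linear Convergence]** Let $G_m=\mathcal F(\theta^{[m]})-\mathcal F(\overline\theta)$. This sequence is nonincreasing. By (6.3), $G_m\ge Q(\theta^{[m]}-\overline\theta)/2\ge0$, and properness gives $G_0\le2U$. By Lemma 6.1(ii) and (6.4),

$$G_{m+1}\le G_m-\sum_{j\in\mathcal A_{m+1}}\phi_j^\rho(\theta^{[m]})+\frac{\tau^2\lambda^2}{2\mu}.$$

By (6.5), each $j$ with $\phi_j^\rho(\theta^{[m]})>0$ lies in $\operatorname{supp}(\theta^{[m]})$ or in $\mathcal C(\theta^{[m]})$. So it belongs to $\mathcal A_{m+1}$ with conditional probability at least $3/4$. Lemma 6.1(i) with $\theta'=\overline\theta$, together with Assumption 3.3, gives

$$\mathbb E[G_{m+1}\mid\text{past}]\le\Big(1-\frac3{4\kappa}\Big)G_m+\frac{\lambda^2}{2048\kappa}.$$

Let $m_1$ be the first $m$ with $G_m\le\lambda^2/512$. For $m<m_1$, the right side is at most $(1-\frac1{2\kappa})G_m$. Hence $\mathbb E[G_t;\,m_1>t]\le e^{-t/(2\kappa)}G_0$, and so $\mathbb P(m_1>t)\le1280p\,e^{-t/(2\kappa)}$. By (6.7), $\mathbb Em_1\le C\kappa\log(2p)$.

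**[Number of Iterations]** The matrix $H$ is positive definite on any $\bar s$ coordinates, and $H_{jj}\le1$. For $m\ge m_1$, the Cauchy–Schwarz inequality therefore gives

$$\|\psi(\theta^{[m]})-\psi(\overline\theta)\|_\infty\le Q(\theta^{[m]}-\overline\theta)^{1/2}\le\lambda/16 .$$

Let $\mathcal W=\{j:|\psi_j(\overline\theta)|\ge15\lambda/16\}$. By Lemma 3.4, $|\mathcal W|\le34p$. For $m\ge m_1$ we have $\mathcal W\subseteq\mathcal C(\theta^{[m]})$, and $|\psi_j(\theta^{[m]})|<\lambda$ for $j\notin\mathcal W$.

Let $m_2$ be the first $m>m_1$ with $\mathcal W\subseteq\mathcal A_m$. By (D), $\mathbb P(m_2-m_1>t)\le34p\,4^{-t}$ for $t\ge1$. Thus

$$\mathbb Em_2\le C\kappa\log(2p).\tag{6.10}$$

By (6.5), $e(\theta^{[m_2]})$ vanishes outside $\mathcal A_{m_2}$. Hence $\|e(\theta^{[m_2]})\|_2\le\tau\lambda$, and all iterations from $m_2$ on are idle. So $\mathsf M\le m_2+R$.

**[Correctness of the Output]** Suppose the algorithm stops after the idle iterations $m,\dots,m+R-1$, but $\|e(\theta^{[m]})\|_2>\tau\lambda$. Then $m<m_2$. Since the last iteration is idle, some $j\notin\mathcal A_{m+R}$ has $e_j(\theta^{[m]})\ne0$. By (6.5), $j\in\mathcal C(\theta^{[m]})$. The iterate is constant during these iterations, so (D) implies that $j$ was missed in all $R$ of them.

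Given the past before iteration $m$, this has probability at most $34p\,4^{-R}$, by (D) and (6.8). The event $\{m<m_2\}$ is determined by that past. Summing over $m$ bounds the probability of such a premature stop by $34p\,4^{-R}\,\mathbb Em_2$.

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and the algorithm stops, but not prematurely. On $\mathcal E$ the output is a $\tau$-solution, and $\mathbb P(\mathcal E^c)\le Cp^34^{-R}$. This proves the stated probability bound when $\omega U>\lambda^2/200$.

If $\omega U\le\lambda^2/200$, then (6.9) and Assumption 3.1 show that $\mathcal V(z)$ and all the sets $\mathcal V(u_m)$ are empty. So $\mathcal E_0$ holds, and the proof of (D) gives $\mathcal C(\theta^{[m]})\subseteq\mathcal A_m$ for all $m$. No coordinate can be missed, and $\mathbb P(\mathcal E^c)=0$.

**[Number of Operations]** By (6.9), $\|z\|_n^2\le2\|\varepsilon\|_n^2+8\omega U$. By Lemma 6.3, preselection has expected cost at most

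$$CR\{d(\|\varepsilon\|_n^2+\omega U)/\lambda^2+np\}.$$

Given the past, one iteration (screening, pruning and inner loop) has expected cost at most

$$C\{d\omega U/\lambda^2+np\mu^{-1}\log(p/\tau)\}.$$

Whether an iteration is executed is determined by its past. On $\mathcal E_0$, the expected number of executed iterations is at most $CM$ by (6.10). Summing the costs completes the proof. ∎

### 6.3. Proof of Theorem 3.9

The zero vector is a $\tau$-solution for $\lambda_0$. If the first $K-1$ stages succeed in the sense of Theorem 3.7, then Lemma 3.8 allows us to apply that theorem to stage $K$ with $U=U_K$. Let $\mathcal E$ be the event that all stages succeed. Since $\eta^{-2}\le5/4$,

$$
\sum_{K=1}^N\frac{\omega U_K}{\lambda_K^2}\le\frac{5\omega\Lambda s^*}{4\mu}\le\frac54p^2\Lambda,\qquad
\sum_{K=1}^N\frac1{\lambda_K^2}\le\frac1{(1-\eta)\lambda_N^2}.
$$

Hence $\mathbb P(\mathcal E^c)\le Cp^5\Lambda4^{-R}\le\vartheta$. Parts (I) and (II) follow from Theorem 3.7, and (IV) follows by summing its cost bound over $K$.

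The first two bounds in (III) follow from (6.4) and (6.1). For the third, let $\Delta=\widehat\theta^{\{K\}}-\theta^*$. The function $r_{\lambda_K}-r_{\lambda_N}$ is nonnegative, $\lambda_K$-Lipschitz, and zero at the origin. With (6.3) for $\lambda_K$, this gives

$$
\mathcal F_{\lambda_N}(\widehat\theta^{\{K\}})-\mathcal F_{\lambda_N}(\theta^*)\le(\tau+\sqrt{s^*})\lambda_K\|\Delta\|_2-\frac\mu2\|\Delta\|_2^2\le\frac{\lambda_K^2s^*}\mu .
$$

By (6.4) and (6.6), $\mathcal F_{\lambda_N}(\theta^*)-\mathcal F_{\lambda_N}(\overline\theta^{\lambda_N})\le\lambda_N^2s^*/\mu$. Adding the two bounds proves the claim. ∎

### 6.4. Proof of Corollary 3.10

Gaussian tail bounds give $\|X^\top\varepsilon\|_\infty/n\le\lambda_N/4$ with probability at least $1-2/d$, and $\|\varepsilon\|_n\le2\sigma$ with probability at least $1-e^{-n/2}$. On these events Assumption 3.1 holds and $\|\varepsilon\|_n^2/\lambda_N^2\le n/(16\log d)$. The quantities $\omega$, $1/\mu$ and $\Lambda$ are bounded, $M=O(\log(s^*/\vartheta))$, and $s^*\le n/\log d$. Substituting in (3.1) gives the cost.

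By (6.4), (6.1) and $e^{\lambda_N}_{\overline{\mathcal S}}(\theta^*)=0$,

$$\mu\|\widehat\theta^{\{N\}}-\theta^*\|_2\le\|X_{*\mathcal S}^\top\varepsilon\|_2/n+\lambda_N\sqrt{s_2^*}+\tau\lambda_N .$$

The first term has second moment at most $\sigma^2s^*/n$, which gives the rate. ∎

### 6.5. Proof of Theorem 3.11

Put $\bar s=7001s^*$ and $\beta=8\lambda/\sigma$. For small enough $c_2$ we have $\beta\sqrt{s^*}\le0.01$ and $12\lambda\sqrt{\bar s}\le\sigma/8$. The hypotheses also give $n\ge64s^*\log d/c_2$.

Let $y=\sigma\mathbf 1$. For a set $T$ with $|T|\le s^*$, let $\mathbb P_T$ be the law under which the entries of $X$ are independent signs, with mean $\beta$ in the columns of $T$ and mean zero elsewhere.

**[The Inputs Belong to $\mathcal I$]** We use Theorem 9.2 of Foucart and Rauhut (2013) in the following form. Let $W\in\mathbb R^{n\times d}$ have independent entries with mean zero, variance one and absolute value at most 2. If $n\ge C\bar s\log d$, then with probability at least $1-1/d$,

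$$\big|\|Wv\|_n^2-\|v\|_2^2\big|\le0.1\|v\|_2^2\qquad\text{for all }\|v\|_0\le\bar s .$$

Let $W$ be $X$ with standardized entries. Then $Xv=WDv+\beta(\sum_{j\in T}v_j)\mathbf 1$, where $D$ is diagonal with entries $1$ or $\sqrt{1-\beta^2}$. The last term has $\|\cdot\|_n$ norm at most $0.01\|v\|_2$. The required eigenvalue bounds follow.

Let $\theta^*$ be a least squares fit of $y$ on the columns of $T$, and let $\varepsilon=y-X\theta^*$. Then $\|\varepsilon\|_n\le\sigma$ and $X_{*T}^\top\varepsilon=0$. The other columns are independent of $\varepsilon$. By Hoeffding's inequality, $\|X^\top\varepsilon\|_\infty/n\le\lambda/4$ with probability at least $1-2/d$. So $\mathbb P_T((X,y)\in\mathcal I)\ge1-3/d$.

**[An Acceptable Output Reveals $T$]** If the algorithm outputs $\widehat\theta$ with $\|\widehat\theta\|_0\le\bar s$, let it also read the columns in the support of $\widehat\theta$. It then knows $w=X\widehat\theta$, and it has read at most $B+n\bar s$ entries. Define

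$$\widehat T=\Big\{j:\ \frac1n\sum_{i:\ X_{ij}\text{ was read}}X_{ij}w_i\ge4\lambda\Big\}.$$

In all other cases put $\widehat T=\perp$ and $w=0$. The *transcript* consists of the random bits of the algorithm and the entries it read. Given the transcript, the unread entries are independent and keep their original laws. By Hoeffding's inequality, with probability at least $1-4/d$, every $j$ satisfies

$$
\Big|\frac{X_{*j}^\top y}n-8\lambda\mathbb 1_{\{j\in T\}}\Big|\le\frac\lambda4,\qquad
\Big|\frac1n\sum_{i:\ X_{ij}\text{ unread}}X_{ij}w_i\Big|\le\Big(\beta+\frac\lambda{4\sigma}\Big)\|w\|_n .
$$

Suppose these bounds hold, $(X,y)\in\mathcal I$, and $\widehat\theta$ is acceptable. Then $|X_{*j}^\top w/n-8\lambda\mathbb 1_{\{j\in T\}}|\le2.25\lambda$ for all $j$. Consequently

$$\|w\|_n^2\le10.25\,\lambda\|\widehat\theta\|_1\le12\lambda\sqrt{\bar s}\,\|w\|_n ,$$

so $\|w\|_n\le\sigma/8$. The unread entries thus contribute at most $1.04\lambda$. The sum defining $\widehat T$ is within $3.3\lambda$ of $8\lambda\mathbb 1_{\{j\in T\}}$, and $\widehat T=T$. For large enough $C_2$, we conclude that

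$$\mathbb P_T(\widehat T=T)\ge0.7,\qquad\mathbb P_T(\widehat T\notin\{T,\perp\})\le\vartheta+7/d\le2\vartheta.\tag{6.11}$$

**[Change of Measure]** Draw $(T,J)$ uniformly among the pairs with $|T|=s^*-1$ and $J\notin T$. Let $P_0$ and $P_1$ be the joint laws of $(T,J)$ and the transcript when $X$ is drawn from $\mathbb P_T$ and from $\mathbb P_{T\cup\{J\}}$, respectively.

By (6.11), $P_0(\widehat T=T)\ge0.7$. Under $P_1$, given $T'=T\cup\{J\}$, the index $J$ is uniform on $T'$ and independent of the transcript. The events $\{\widehat T=T'\setminus\{j\}\}$ for $j\in T'$ are disjoint. So (6.11) gives $P_1(\widehat T=T)\le2\vartheta/s^*$. By the data processing inequality and $s^*/\vartheta\ge10$,

$$\mathrm{KL}(P_0\|P_1)\ge0.7\log\frac{s^*}{2\vartheta}-\log2\ge\frac16\log\frac{s^*}\vartheta .$$

In the chain rule for this divergence, each new entry read from column $J$ contributes $-\frac12\log(1-\beta^2)\le\beta^2$. Other reads contribute zero. Under $P_0$, given $T$, the index $J$ is uniform on at least $d/2$ columns and independent of the transcript. Therefore

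$$\mathrm{KL}(P_0\|P_1)\le2\beta^2(B+n\bar s)/d .$$

Comparing the two bounds proves the theorem. ∎

### 6.6. Proof of Theorem 4.1

The Lasso satisfies Assumption 3.2 with the same $\mu$, $\kappa$ and $\widetilde s$. Its quadratic form is $\|Xv\|_n^2$. Let $\lambda=\lambda_N$ and $U=\lambda^2s^*/\mu$, and let $\mathcal F^\infty$ be the Lasso objective. We show that an MCP $\tau$-solution $\theta^{[0]}$ is $U$-proper for the Lasso.

Write $\Delta=\theta^{[0]}-\theta^*$ and $\|X\Delta\|_n^2=Uq_0^2$. Then $\lambda\sqrt{s^*}\|\Delta\|_2\le Uq_0$. Since $\gamma\mu\ge9$, the MCP form satisfies $Q(\Delta)\ge0.9Uq_0^2$, and so $\alpha\|\Delta\|_2^2\le0.1Uq_0^2$. By (6.4) and (6.6), $0.9q_0^2\le1.26q_0$. Hence $q_0\le1.4$.

Next, $\sum_j\{h_\lambda(\theta_j^*)-h_\lambda(\theta_j^{[0]})\}\le\lambda\sqrt{s^*}\|\Delta\|_2+\frac\alpha2\|\Delta\|_2^2$. Combining this with (6.3) for MCP gives

$$\mathcal F^\infty(\theta^{[0]})-\mathcal F^\infty(\theta^*)\le U(1.01q_0-0.4q_0^2)\le0.64\,U .$$

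For admissible $\theta$ with $\|X(\theta-\theta^*)\|_n^2=Uq^2$, (6.3) and (6.6) for the Lasso give

$$\mathcal F^\infty(\theta)-\mathcal F^\infty(\theta^*)\ge U\big(\tfrac12q^2-\tfrac54q\big)\ge-\tfrac{25}{32}U .$$

So $\mathcal F^\infty(\theta)\le\mathcal F^\infty(\theta^{[0]})$ forces $q\le3$, and the decrease is at most $2U$. This proves properness.

By Theorem 3.7, the extra stage fails with probability at most $Cp^44^{-R}\le\vartheta$, and its cost is within the bound (3.1). The distance bound follows from (6.4). By convexity, the Lasso point of Lemma 3.4 is a global minimizer. ∎

## Appendix A: Lemmas for Computational Theory

### A.1. Proof of Lemma 6.1

For (i), let $v=\theta'-\theta$ and $a=\mu/\ell\le1$. Take $t=av_j$ in the definition of $\phi_j^\ell$. Convexity of the absolute value, (6.1) and (6.2) give

$$
-\sum_{j\in\mathcal B}\phi_j^\ell(\theta)\le a\Big\{v^\top\nabla\widetilde{\mathcal L}_\lambda(\theta)+\frac\mu2\|v\|_2^2+\lambda\|\theta'\|_1-\lambda\|\theta\|_1\Big\}\le a\{\mathcal F_\lambda(\theta')-\mathcal F_\lambda(\theta)\}.
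$$

For (ii), move each coordinate $j\in\mathcal B$ by the minimizing $t$, and apply the upper bound in (6.2). ∎

### A.2. Proof of Lemma 6.2

Suppose there is a set $\mathcal J$ of $\lfloor b\rfloor+1$ such indices. The set $\mathcal B=\mathcal J\cup\operatorname{supp}(v)$ has at most $\bar s$ elements, so $0\preceq H_{\mathcal{BB}}\preceq\rho I$. Then

$$|\mathcal J|t^2\le\|H_{\mathcal{BB}}v_{\mathcal B}\|_2^2\le\rho Q(v)\le bt^2,$$

which is a contradiction.

For the second claim, (6.6) shows that every $j\in\mathcal C_\lambda(\theta)\setminus\mathcal S$ has $|(H(\theta-\theta^*))_j|\ge5\lambda/8$. Apply the first claim with $a=1.6\,\widetilde s$, $b=33p$ and $t=5\lambda/8$. Its conditions hold because $12.8\le33\cdot25/64$ and $33p+1\le0.4\,\widetilde s$. ∎

### A.3. Proof of Lemma 6.3

If $\|u\|_n^2<\lambda^2/8$, then $\mathcal V(u)$ is empty and the cost is $O(n)$. Otherwise the initial sample size $k_0$ is at most $2^{14}\|u\|_n^2/\lambda^2$.

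For a sampled row $i$, the variable $\|u\|_n^2X_{ij}/u_i$ has mean $X_{*j}^\top u/n$. Its second moment is

$$\frac{\|u\|_n^2}n\sum_{i:\,u_i\ne0}X_{ij}^2\le\|u\|_n^2 .$$

In round $\ell=0,1,\dots$ the sample size is $2^\ell k_0$. By Chebyshev's inequality,

$$\mathbb P\big(|Z_j-X_{*j}^\top u/n|>\lambda/32\big)\le2^{-3-\ell}.$$

An index $j\in\mathcal V(u)$ is deleted only if such a deviation occurs in some round. This has probability at most $1/4$.

An index with $|X_{*j}^\top u|/n<3\lambda/8$ survives a round only if such a deviation occurs in that round. It therefore reaches round $\ell$ with probability at most $8^{-\ell}$. Regard the exact computation as a final round, whose cost $n$ is at most the current value of $k$. The expected cost of this index is at most $C\sum_\ell8^{-\ell}2^\ell k_0\le Ck_0$.

Each of the other $b(u)$ indices costs $O(n)$. Fewer than $2n$ rows are drawn in all, which takes $O(n)$ operations by the alias method. ∎

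### A.4. Proof of Lemma 3.4

The set $\Omega=\{\theta:\|\theta_{\overline{\mathcal S}}\|_0\le\widetilde s\}$ is a finite union of subspaces on which $\mathcal F_\lambda$ is strongly convex. Let $\overline\theta$ minimize $\mathcal F_\lambda$ over $\Omega$. Since $\mathcal F_\lambda(\overline\theta)\le\mathcal F_\lambda(\theta^*)$, (6.3), (6.6) and (6.1) give

$$Q(\overline\theta-\theta^*)\le6.25\,\lambda^2s^*/\mu .$$

By Lemma 6.2, $|\mathcal C_\lambda(\overline\theta)\setminus\mathcal S|\le33p$.

The vector $e^\lambda(\overline\theta)$ vanishes on the support of $\overline\theta$. By (6.5), this support lies in $\mathcal C_\lambda(\overline\theta)$. Since $33p+1\le\widetilde s$, changing any single coordinate of $\overline\theta$ keeps it in $\Omega$. Therefore $e^\lambda(\overline\theta)=0$. Uniqueness follows from (6.4) and (6.1). ∎

### A.5. Proof of Lemma 3.8

Write $\lambda'=\lambda_{K-1}$, $\lambda=\lambda_K$ and $U=U_K$. Then $0<U\le\frac54\lambda^2s^*/\mu$. Split $\mathcal S$ into $\mathcal S_0$, $\mathcal S_1$ and $\mathcal S_2$, according to whether $\mu|\theta^*_j|/\lambda'$ lies in $(0,1)$, $[1,1+\gamma\mu)$ or $[1+\gamma\mu,\infty)$.

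For admissible $\theta$, put $\Delta=\theta-\theta^*$ and $q=\sqrt{Q(\Delta)/U}$. The definition of $s_K$, (6.1) and Assumption 3.3 give

$$
\lambda'\|\theta^*_{\mathcal S_0}\|_1\le U,\quad
\lambda'\|\Delta_{\mathcal S_1}\|_1\le Uq,\quad
\lambda_N\|\Delta_{\mathcal S}\|_1\le Uq,\quad
\tau\lambda'\|\Delta\|_2\le0.01\,Uq.\tag{A.1}
$$

**[A Lower Bound on the Objective]** For $\nu\in\{\lambda,\lambda'\}$ we have the identity

$$
\mathcal F_\nu(\theta)-\mathcal F_\nu(\theta^*)=\tfrac12Q(\Delta)+\Delta^\top\nabla\mathcal L(\theta^*)+\sum_j\Big\{r_\nu(\theta_j)-r_\nu(\theta_j^*)+\frac\alpha2\Delta_j^2\Big\}.
$$

The term in braces is at least:

- $\nu|\Delta_j|$ for $j\notin\mathcal S$, which absorbs $\Delta_j\nabla_j\mathcal L(\theta^*)$;
- $-\lambda'|\theta_j^*|$ for $j\in\mathcal S_0$, since $0\le r_\nu(t)\le\lambda'|t|$;
- $-\lambda'|\Delta_j|$ for $j\in\mathcal S_1$, since $r_\nu$ is $\lambda'$-Lipschitz;
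- $0$ for $j\in\mathcal S_2$, since $r_\nu'(\theta_j^*)=0$ and $r_\nu(t)+\alpha t^2/2$ is convex.

With (A.1) and Assumption 3.1, we obtain

$$\mathcal F_\nu(\theta)-\mathcal F_\nu(\theta^*)\ge U\big(\tfrac12q^2-\tfrac54q-1\big).\tag{A.2}$$

**[The Warm Start]** Let $\theta^{[0]}$ be a $\tau$-solution for $\lambda'$, with error $\Delta$ and value $q=q_0$. By (6.3) and (A.1),

$$\mathcal F_{\lambda'}(\theta^{[0]})-\mathcal F_{\lambda'}(\theta^*)\le U\big(0.01q_0-\tfrac12q_0^2\big).\tag{A.3}$$

Together with (A.2), this gives $q_0^2\le1.26q_0+1$. So $q_0\le2$.

The function $D=r_{\lambda'}-r_\lambda$ is nonnegative, zero at the origin, $0.1\lambda'$-Lipschitz, and constant on $\{|t|\ge\gamma\lambda'\}$. Hence $D(\theta_j^*)-D(\theta_j^{[0]})$ is at most $0$ outside $\mathcal S$, at most $0.1\lambda'|\theta_j^*|$ on $\mathcal S_0$, and at most $0.1\lambda'|\Delta_j|$ on $\mathcal S_1$. On $\mathcal S_2$ it vanishes unless $|\Delta_j|>\lambda'/\mu$, so it is at most $0.1\mu\Delta_j^2$. Adding these bounds to (A.3) yields

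$$
\mathcal F_\lambda(\theta^{[0]})-\mathcal F_\lambda(\theta^*)\le U\big\{0.01q_0-\tfrac12q_0^2+0.1(1+q_0+q_0^2)\big\}\le0.11\,U .
$$

Now let $\theta$ be admissible with $\mathcal F_\lambda(\theta)\le\mathcal F_\lambda(\theta^{[0]})$. Then (A.2) forces $q\le3.2$. It also gives

$$\mathcal F_\lambda(\theta^{[0]})-\mathcal F_\lambda(\theta)\le\big(0.11+1+\tfrac{25}{32}\big)U\le2U .$$

So $\theta^{[0]}$ is $U$-proper.

**[Summation over the Path]** Fix $j\in\mathcal S$. The numbers $x_K=\mu|\theta_j^*|/\lambda_{K-1}$ form a geometric sequence with ratio $1/\eta$. Those below $1$ sum to at most $1/(1-\eta)$. At most $1+\log(1+\gamma\mu)/(1-\eta)$ of them lie in $[1,1+\gamma\mu)$. The other two entries in the definition of $s_K$ sum over $K$ to at most $s^*/(1-\eta)$ and $1$. Since $1/(1-\eta)\ge2$,

$$\sum_{K=1}^Ns_K\le s^*\,\frac{3+\log(1+\gamma\mu)}{1-\eta}.$$

The sum is also at most $Ns^*$, which completes the proof. ∎
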